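# The Exponential Dependency Is Real: Looped Transformers Must Run Gradient Descent Unless the Context Is Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Transformer looped $T$ times can run $T$ steps of gradient descent on $n$ in-context examples. Existing characterizations of the optimal looped model impose a sparsity pattern on the weights, and that pattern already makes the forward pass a gradient method. We show that the structure need not be assumed. Let the value matrix be arbitrary and let the query-key matrix satisfy a positivity condition, with mild norm bounds on both. If $n\le 2^{T-o(T)}$, then every such model that halves the trivial risk of Gaussian linear regression is within $n2^{-T+o(T)}$ of a model that runs preconditioned gradient descent exactly. The threshold $2^T$ is sharp, and the theorem fails if the positivity condition is dropped.

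We deduce that the exponential dependency of $n$ on $T$ cannot be bypassed in general. On a mixture of three isotropic Gaussian distributions, $\exp(\Theta(T))$ examples are necessary and sufficient for these models to reach small population risk.

## 1 INTRODUCTION

In-context linear regression is the standard test of the hypothesis that Transformers learn by gradient descent in their forward pass. For one layer of linear attention, the hypothesis is a theorem about the risk minimizer [ACDS23, MHM23, ZFB23].

For a layer looped $T$ times, Gatmiry et al. [GSR+24a] proved an analogue with two restrictions. They need $n=\exp(\Omega(T))$ examples, and they optimize only over weights that never modify the features. Chen, Li, Liang, Shi and Song [CLL+24] asked whether the first restriction is necessary. They constructed a looped model that converges with $n=O(d)$ examples in dimension $d$, using a step size computed from the prompt.

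The second restriction matters just as much. Without it, the forward pass is a polynomial of degree up to $3^T$ and can run other algorithms. Trained models with two loops do so [vONR+23]. This leads to our question:

> *When must a looped Transformer run gradient descent, and how many examples does it need to do anything else?*

We answer it for a class $\mathcal W_R$ of weights with no sparsity pattern (Definition 3.3).

**Theorem 1.1 (Rigidity. Informal version of Theorem 4.5).** *Let $n\le 2^{T-o(T)}$. Every model in $\mathcal W_R$ whose risk is at most half that of the zero predictor is within $n2^{-T+o(T)}$ of weights that run preconditioned gradient descent, in fixed linear coordinates on the tokens.*

The theorem covers global minimizers, and also the output of any training method that reaches this risk in $\mathcal W_R$. Gradient descent with a fixed step cannot serve prompts of very different scales, and this gives a lower bound.

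**Theorem 1.2 (Exponential dependency. Informal version of Theorem 6.3).** *There is a mixture of three isotropic Gaussian distributions, with variances between $1$ and $\mathrm{poly}(d,R,T)$, on which models in $\mathcal W_R$ need $2^{T-o(T)}$ examples to reach small risk. With $3^{T+o(T)}$ examples, they reach risk $e^{-\Omega(T)}$.*

A special case shows the mechanism. A feature update of strength $\gamma$ sends an eigenvalue $\lambda$ of the sample covariance to $\lambda(1-\gamma\lambda)^2$. A prompt with $\lambda\ge3/\gamma$ has probability $e^{-O(n/\gamma)}$, and $T$ loops inflate it to $\exp(\Omega(3^T))$. So $\gamma$ should be exponentially small.

For general weights, the hidden state is a sum of many large terms of both signs. The main work is to show that these terms cannot cancel, and that the blow-up reaches the output.

### 1.1 Our Contributions

- We prove that every model in $\mathcal W_R$ with nontrivial risk and $n\le2^{T-o(T)}$ runs gradient descent, loop by loop, up to exponentially small error (Theorem 4.5).
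- We prove a non-cancellation theorem for the underlying recursion, valid for arbitrary coefficients (Theorem 5.3).
- We show that the threshold $2^T$ is sharp and that a condition on the query-key matrix is needed (Lemma 6.2).
- We prove that $\exp(\Theta(T))$ examples are necessary and sufficient on a task with three scales (Theorem 6.3). Adding loops can therefore destroy in-context learning, even with optimal retraining (Corollary 6.4).

### 1.2 Roadmap

Section 2 discusses earlier work and Section 3 defines the model. Section 4 proves rigidity from the non-cancellation theorem. That theorem is proved in Section 5, which can be read first. Section 6 gives the bounds on the number of examples, and Section 7 states the limitations.

## 2 RELATED WORK

### 2.1 In-context Learning

Von Oswald et al. [vONR+23] constructed gradient descent in linear attention. They also found a variant, GD++, that transforms the features. With untied layers, GD++ converges at a second-order rate [VvOSG24]. Ahn et al. [ACDS23] identified critical points of both kinds in deep models. These results exhibit particular solutions, whereas ours constrains every solution of nontrivial risk in $\mathcal W_R$. Prompts with varying covariance were studied in [ZFB23, GSR+24b, BLP25].

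### 2.2 Looped Transformer

The analysis of [GSR+24a] was sharpened in [HWL25]. Ott [Ott26] showed that the optimal preconditioner can have a skew-symmetric part, which our class allows. Recent papers study extra loops at test time [XL26] and loop connections across input scales [CCXD26]. Their regression theory keeps the features fixed.

Gatmiry et al. [GSR+24b] proved depth lower bounds for unrestricted attention by rescaling a prompt. Xiao and Li [XL26] note that rare large prompts make the risk of a fixed gradient method diverge with depth. We also use rescaled, rare prompts, but to determine the weights.

Section 5 borrows two classical ideas. One compares a sum with its maximal term, as in Wiman–Valiron theory. The other bounds a sparse polynomial from below, as in Turán's lemma. We prove the versions we need.

## 3 PRELIMINARY

### 3.1 Notations

Let $[k]=\{1,\dots,k\}$. Let $e_i$ be the standard basis vectors, with $e:=e_{d+1}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. All implicit constants are absolute. Put
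$$\Lambda:=\exp(T^{1/20}),\qquad \ell:=\lfloor T^{1/9}\rfloor,\qquad L:=\ell^4 .$$
We write $f\lesssim g$ for $f\le\Lambda^{O(1)}g$. Except in Section 6.1, $T$ exceeds a large absolute constant $T_0$. In particular $T\le\Lambda$ and $\Lambda^{O(1)}\le2^\ell$.

### 3.2 In-context Learning

**Definition 3.1 (Prompt).** A context $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$ and a query $x\in\mathbb R^d$ form the prompt
$$Z_0:=\begin{bmatrix}X/\sqrt n& y/\sqrt n\\ x^\top&0\end{bmatrix}.$$
At *scale* $s$, the query and the rows of $X$ are independent $\mathcal N(0,sI_d)$ vectors. The labels are $y=X\theta$, for an independent $\theta\sim\mathcal N(0,I_d)$.

### 3.3 Linear Looped Transformer

We use the architecture of [ACDS23, GSR+24a], where the exponential dependency arose. The usual factor $1/n$ is absorbed into $Z_0$.

**Definition 3.2 (Model and risk).** For $P,Q\in\mathbb R^{(d+1)\times(d+1)}$ and the mask $M=\mathrm{diag}(I_n,0)$, let
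$$K_t:=Z_tQZ_t^\top M,\qquad Z_{t+1}:=Z_t-K_tZ_tP,\qquad \mathsf{TF}(Z_0):=-(Z_T)_{n+1,d+1}.$$
The output is linear in the query, so $\mathsf{TF}(Z_0)=x^\top\hat\theta(X,y)$. Let $\mathcal L_s:=\mathbb E\|\hat\theta-\theta\|^2$ at scale $s$.

The mean squared prediction error at scale $s$ is $s\mathcal L_s$. The zero predictor has $\mathcal L_s=d$.

**Definition 3.3 (Admissible weights).** For $R\ge1$, the class $\mathcal W_R$ consists of the pairs with $\|P\|\le R$ and $Q=WBW$, where

- $W$ is symmetric and $0\preceq W\preceq I$;
- $B+B^\top=2I$ and $\|B\|\le R$;
- $\|Wz\|^2\ge\|z\|^2/R$ whenever $z_{d+1}=0$.

The model is invariant under $(P,Q)\mapsto(\lambda P,Q/\lambda)$. Up to this scaling and for suitable $R$, the class allows any $P$ together with any of the following:

- any $Q$ with $Q+Q^\top\succ0$, which is an open set;
- any symmetric $Q\succeq0$ with invertible feature block;
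- any $Q=\mathrm{diag}(A,0)$ with $A+A^\top\succ0$.

### 3.4 Linear Regression with Gradient Descent

**Definition 3.4 (Gradient descent weights).** These are the pairs
$$P'=a\begin{bmatrix}c^\top&1\end{bmatrix},\qquad Q'=\begin{bmatrix}I_d\\-c^\top\end{bmatrix}A\begin{bmatrix}I_d&-c\end{bmatrix},$$
with $a\in\mathbb R^{d+1}$, $c\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$. Put
$$\beta:=[c^\top\ 1]a,\qquad \tilde X:=X-yc^\top,\qquad \tilde y:=[X\ y]a,\qquad \tilde K:=\tilde XA\tilde X^\top/n.$$

Since $P'Q'=P'Q'^\top=0$, the attention matrix of these weights is the same in every loop. The first $n$ entries of $Z_ta$ are multiplied by $I-\beta\tilde K$ in each loop. Hence $\hat\theta=w_T$, where
$$w_t:=\frac1nA\tilde X^\top\sum_{j<t}(I-\beta\tilde K)^j\tilde y,\qquad\text{so that}\qquad w_{t+1}=w_t-\frac1nA\tilde X^\top(\beta\tilde Xw_t-\tilde y).\tag{1}$$
This is gradient descent with preconditioner $A$ on the quadratic $\frac{\beta}{2n}\|\tilde Xw\|^2-\frac1n\tilde y^\top\tilde Xw$. The family assumed in [GSR+24a] is the case $c=0$, $a_{d+1}=1$.

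### 3.5 A Recursion and Its Max-plus Version

The following recursion describes the model on a prompt whose examples are all equal.

**Definition 3.5.** Fix vectors $\xi_0\ne0,\xi_1,\dots,\xi_{T-1}$ and a number $s=e^\sigma>0$. For $t<T$, let
$$u_t:=\sum_{k=0}^tS_{t,k}\,\xi_k,\qquad q_t:=s\|u_t\|^2 .$$
Here $S_{t,k}$ is the $k$-th elementary symmetric polynomial in $q_0,\dots,q_{t-1}$. With $\alpha_k:=\log\|\xi_k\|$, the max-plus version is
$$h_t(\sigma):=\sigma+2\max_{0\le k\le t}\big(H_{t,k}(\sigma)+\alpha_k\big),\qquad H_{t,k}:=\sum_{j=t-k}^{t-1}h_j .$$

Terms with a zero coefficient are omitted throughout. By induction, each $h_t$ is continuous and strictly increasing, and $h_t\ge h_{t-1}$.

## 4 GRADIENT DESCENT IS FORCED IN LOOPED TRANSFORMERS

Throughout this section we assume
$$d,R\le\Lambda,\qquad n\le2^{T-T^{0.95}},\qquad (P,Q)\in\mathcal W_R,\qquad \mathcal L_1\le d/2.\tag{2}$$
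Set $s_*:=2^Te^{-2\ell^8}/n$ and $\delta_0:=2^\ell/s_*$. Then $s_*\ge2^\ell$ and $\log(1/\delta_0)\ge T^{0.95}/2$.

Call a prompt *moderate* if $\|[X\ y]\|\le\Lambda^2\sqrt n/2$ and $\|x\|\le1$. A moderate prompt has $\|Z_0\|\le\Lambda^2$.

**Lemma 4.1 (Unrolling).** *Let $E_{t,k}:=\sum_{0\le t_1<\dots<t_k<t}K_{t_k}\cdots K_{t_1}$, with $E_{t,0}:=I$. Then*
$$Z_t=\sum_{k=0}^tE_{t,k}Z_0(-P)^k,\qquad \|K_t\|\le R\|Z_tW\|^2 .$$

*Proof.* The identity follows by induction from $E_{t+1,k}=E_{t,k}+K_tE_{t,k-1}$. The inequality follows from $Q=WBW$. ∎

The risk enters the proof only through the next lemma.

**Lemma 4.2.** *(a) Some moderate prompt has $|\mathsf{TF}(Z_0)|\ge0.1$.*

*(b) For all $X$ and $\theta$,*
$$\log|e_1^\top\hat\theta(X,X\theta)|\le2ndT+(\|X\|_F^2+\|\theta\|^2)/4 .$$

*Proof.* (a) The event $\mathcal G=\{\|X\|_F^2\le100nd,\ \|\theta\|^2\le100d\}$ has probability at least $0.98$. Its contexts, with unit queries, give moderate prompts. By Cauchy–Schwarz, $\mathbb E[\|\theta\|^2\mathbf 1_{\mathcal G}]\ge3d/4$. If $\|\hat\theta\|<0.1$ on $\mathcal G$, then $\sqrt{\mathcal L_1}\ge\sqrt{3d/4}-0.1>\sqrt{d/2}$, contradicting (2).

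(b) The function $e_1^\top\hat\theta$ is a polynomial of degree at most $2\cdot3^T$ in $nd+d$ standard Gaussians. Its $L^2$ norm is at most $\sqrt d+1$. Its Hermite expansion has at most $(2\cdot3^T+1)^{nd+d}$ terms. Every orthonormal Hermite polynomial in one variable $z$ is bounded in absolute value by $e^{z^2/4}$ [Ind61]. Cauchy–Schwarz applied to the expansion gives the claim. ∎

The matrix $P^kW$ measures how much of what the layer writes returns to its queries and keys. We now show that almost nothing returns.

**Lemma 4.3 (No feedback).** *For every $k\in[\ell]$, we have $\|P^kW\|\le\delta_0^k$.*

*Proof.* **Step 1: a generic token.** Let $\Gamma:=20T\sqrt{d+1}$. Given at most $3T$ vectors $\omega$, some unit vector $v$ satisfies $|\langle v,\omega\rangle|\ge\|\omega\|/\Gamma$ for all of them. Indeed, a normalized Gaussian vector fails with probability at most $0.3+0.25$.

Define $\xi_k:=W(-P^\top)^kv$ and $p_k:=v^\top(-P)^ke$. We can therefore choose $v$ so that
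$$\|\xi_k\|\ge\frac{\|P^kW\|}\Gamma\ \ (0\le k<T),\qquad |p_k|\ge\frac{\|P^ke\|}\Gamma\ \ (k\in[T]),\qquad |v_1|\ge\frac1\Gamma,\qquad |e_1^\top Qv|\ge\frac1{R\Gamma}.$$
In particular $1/(R\Gamma^2)\le\|\xi_0\|^2\le1$. We use these $\xi_k$ in Definition 3.5. In this proof, $h_t$ and $H_{t,k}$ are evaluated at $\log s_*$.

**Step 2: the max-plus output is not small.** On a moderate prompt, we claim that $2T\|K_t\|\le e^{h_t}$. If this holds before time $t$, then $\|E_{t,k}\|\le2^{-k}e^{H_{t,k}}$. Lemma 4.1 gives
$$2T\|K_t\|\le8TR\Lambda^4\Gamma^2\max_k\big(e^{H_{t,k}}\|\xi_k\|\big)^2\le e^{h_t},$$
since $s_*\ge2^\ell$. Applying Lemma 4.1 to the prompt of Lemma 4.2(a) now gives
$$\max_{k\in[T]}e^{H_{T,k}}|p_k|\ge\frac1{10\Lambda^2\Gamma}.\tag{3}$$

**Step 3: a prompt that blows up.** Suppose that $\|P^kW\|>\delta_0^k$ for some $k\in[\ell]$. Since $s_*\delta_0\ge R\Gamma^3$, we have
$$(s_*\|\xi_0\|^2)^k\|\xi_k\|\ge1\ge\|\xi_0\|.$$
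Take $s\in[s_*,e^{\ell^8}s_*]$ and $t_0\in[\ell]$ from Theorem 5.3.

Let every row of $[X\ y]$ be $\sqrt s\,v^\top$, and let the query be $e_1$. Write the context rows of $Z_t$ as $\sqrt{s/n}\,v_t^\top$ and its last row as $z_t^\top$. Then
$$v_{t+1}=(I-s\|Wv_t\|^2P^\top)v_t .$$
By induction, $v_t=\sum_kS_{t,k}(-P^\top)^kv$ and $Wv_t=u_t$. The vectors $u_t$ are nonzero by Theorem 5.3(i). The query row obeys
$$z_{t+1}=z_t+\rho_t(v_{t+1}-v_t),\qquad \rho_t:=z_t^\top Qv_t/\|u_t\|^2 .$$
Therefore
$$-\mathsf{TF}(Z_0)=\sum_{k=1}^Tp_k\sum_{t<T}\rho_t\,(S_{t+1,k}-S_{t,k}).\tag{4}$$

**Step 4: the query sees the blow-up.** Let $\omega_t:=Wz_t-\rho_tu_t$. Then $\omega_t^\top Bu_t=0$ and $Wz_{t+1}=\omega_t+\rho_tu_{t+1}$. Consequently,
$$\rho_{t+1}-\rho_t=\frac{\omega_t^\top Bu_{t+1}}{\|u_{t+1}\|^2},\qquad \omega_{t+1}=\omega_t-(\rho_{t+1}-\rho_t)u_{t+1},\qquad \|\omega_t\|\le(2R)^{t+1}.$$
We bound the increments of $\rho_t$ using Theorem 5.3(i).

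- If $t+1<t_0$, replace $u_{t+1}$ by $u_{t+1}-u_t$ in the numerator. The increment is at most $e^{-L/2+O(\ell^2)}$ in absolute value.
- If $t+1=t_0+i$ with $i\ge0$, then $\|u_{t+1}\|\ge e^{(i+1)L/4}\|u_0\|$. The increment is at most $e^{O(\ell^2)}(2Re^{-L/4})^{i+1}$ in absolute value.

Summing gives $|\rho_t-\rho_0|\le e^{-L/5}$ for all $t<T$. Also $|\rho_0|\ge1/(R\Gamma)$.

The differences $S_{t+1,k}-S_{t,k}$ in (4) are nonnegative. So Theorem 5.3(ii) gives
$$|\mathsf{TF}(Z_0)|\ge\big(|\rho_0|e^{-L/10}-e^{-L/5}\big)\sum_kS_{T,k}|p_k| .$$
By Theorem 5.3(iii) and (3), we obtain $\log|\mathsf{TF}(Z_0)|\ge2^{T-2\ell}-L$.

On the other hand, this prompt has $\|X\|_F^2\le ns$. It also has $y=X\theta$ for $\theta=(v_{d+1}/v_1)e_1$, with $\|\theta\|\le\Gamma$. Lemma 4.2(b) gives $\log|\mathsf{TF}(Z_0)|\le ns\le2^Te^{-\ell^8}$. This is a contradiction. ∎

**Lemma 4.4 (Frozen attention).** *On every moderate prompt and for all $t<T$, we have $\|K_t\|\le\Lambda_0:=4\Lambda^5$ and*
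$$\|Z_tW-Z_0W\|+\|Z_tPW\|\lesssim\delta_0,\qquad \|K_t-K_0\|\lesssim\delta_0 .$$

*Proof.* Suppose that $\|K_j\|\le\Lambda_0$ for $j<t$. Then $\|E_{t,k}\|\le\binom Tk\Lambda_0^k$, and Lemma 4.1 gives
$$\|Z_tW-Z_0W\|+\|Z_tPW\|\le\Lambda^2\sum_{k\ge1}\big(\|E_{t,k}\|+\|E_{t,k-1}\|\big)\|P^kW\| .$$
By Lemma 4.3, the terms with $k\le\ell$ sum to at most $2\sum_{k\ge1}(T\Lambda_0\delta_0)^k\lesssim\delta_0$.

For $k>\ell$ we have $\|P^kW\|\le R^{k-1}\delta_0^\ell$. These terms sum to at most $2\delta_0^\ell(1+R\Lambda_0)^T$. This is at most $\delta_0$, because
$$(\ell-1)\log(1/\delta_0)=\Omega(T^{1.06}),\qquad T\log(1+R\Lambda_0)=O(T^{1.05}).$$
In particular $\|Z_tW\|\le2\Lambda^2$, so $\|K_t\|\le\Lambda_0$ and the induction continues. The last bound follows from $K_t=(Z_tW)B(Z_tW)^\top M$. ∎

**Theorem 4.5 (Main result. Formal version of Theorem 1.1).** *Let $T\ge T_0$, assume (2), and put $\delta:=n2^{-T}\exp(T^{0.9})$. There are gradient descent weights $(P',Q')$ with*
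$$\|P-P'\|+\|Q-Q'\|\le\delta .$$
*They satisfy $\|a\|,\|A\|\le R$, $\|c\|\le3\sqrt R$ and $A+A^\top\succeq I/R$.*

*On any moderate prompt, let $r_t$ be the first $n$ entries of $Z_ta$, computed with the weights $(P,Q)$. Let $\chi:=\max\{1,\|I-\beta\tilde K\|\}$. Then, for $t<T$,*
$$\|r_{t+1}-(I-\beta\tilde K)r_t\|\le\delta(1+\|r_t\|),\tag{5}$$
$$\Big\|\hat\theta-n^{-1/2}A\tilde X^\top\sum_{t<T}r_t\Big\|\le\delta\Big(1+\max_{t<T}\|r_t\|\Big),\tag{6}$$
$$\|\hat\theta-w_T\|\le\delta\chi^T.\tag{7}$$

Inequality (5) says that each loop performs one gradient step. If that step is non-expansive on the prompt, then $\chi=1$ and the model's estimate is within $\delta$ of the iterate (1).

*Proof.* Since $\Lambda^{O(1)}\delta_0\le\delta$, it suffices to prove each bound with $\Lambda^{O(1)}\delta_0$ in place of $\delta$.

**Weights.** By Definition 3.3 and interlacing, $W$ has $d$ eigenvalues that are at least $R^{-1/2}$. Let $b$ be a unit eigenvector for its smallest eigenvalue, and let $\Pi:=I-bb^\top$. For every matrix $Y$ with $d+1$ columns,
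$$\|Y\Pi\|\le\sqrt R\,\|YW\|.\tag{8}$$
Put $P':=Pbb^\top$ and $Q':=\Pi Q\Pi$. Lemma 4.3 and (8) give $\|P-P'\|\le\sqrt R\,\delta_0$.

Lemmas 4.1, 4.2(a) and 4.4 give $0.1\le\Lambda^2\big((1+\Lambda_0\|P\|)^T-1\big)$. So $\|P\|\gtrsim1$, and hence $\|Pb\|\gtrsim1$. Since $\|Pb\|\,\|Wb\|=\|PWb\|\le\delta_0$, we get
$$\|Q-Q'\|\le2R\|Wb\|\lesssim\delta_0 .$$

Write $b=(b_x,b_y)$ with $b_y\in\mathbb R$. Definition 3.3 gives $\|b_x\|\le\sqrt R\,(\|Wb\|+|b_y|)$, which forces $|b_y|\ge1/(3\sqrt R)$. Take $c:=b_x/b_y$ and $a:=b_yPb$, and let $A$ be the feature block of $Q'$. Since $Q'b=Q'^\top b=0$, the pair $(P',Q')$ has the form of Definition 3.4. The stated bounds on $a$, $A$ and $c$ follow.

**Forward pass.** Let $K':=Z_0Q'Z_0^\top M$. Lemma 4.4 and (8) give
$$\|K_t-K'\|\lesssim\delta_0,\qquad \|Z_t(P-P')\|\lesssim\delta_0 .$$
The last columns of $K_t$ and $K'$ vanish. Hence
$$\big\|K_tZ_tP-K'Z_ta\,[c^\top\ 1]\big\|\lesssim\delta_0(1+\|r_t\|).$$
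Multiplying by $a$ and taking the first $n$ entries gives (5). Multiplying by $e$, taking the last entry and summing over $t$ gives (6), because the unit query is arbitrary.

Finally, (5) implies $1+\|r_t\|\lesssim\chi^t$. Summing the propagated errors gives $\|r_t-(I-\beta\tilde K)^tr_0\|\lesssim\delta_0\chi^t$. Together with (1) and (6), this proves (7). ∎

**Comparison with Previous Works.** The theorem of [GSR+24a] optimizes over a subfamily of Definition 3.4 and requires $n\ge64T^2d^416^T$. Theorem 4.5 derives the form of Definition 3.4 from the risk, in the opposite regime $n\le2^{T-o(T)}$. Lemma 6.2(b) shows that low risk does not force this form in the regime of [GSR+24a].

## 5 NON-CANCELLATION

We now prove the theorem used in Lemma 4.3. Put $J:=2\ell$.

### 5.1 Two Elementary Estimates

Given $t_0\in[\ell]$, define
$$\nu_{t,k}:=\binom{\min(t,t_0)}{t-k}\ \text{ if }t-k\le t_0,\qquad \nu_{t,k}:=1\ \text{ otherwise}.$$
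Thus $1\le\nu_{t,k}\le2^\ell$ for $0\le k\le t$.

**Lemma 5.1.** *Let $t\le T$ and $q_0,\dots,q_{t-1}>0$. Suppose that $q_j\ge e^{L/2}\max_{i<j}q_i$ for $t_0\le j<t$, and that $\sum_{j<\min(t,t_0)}|\log(q_j/q_0)|\le\epsilon$. Then*
$$\big|\log S_{t,k}-\log(\nu_{t,k}\,q_{t-k}\cdots q_{t-1})\big|\le\epsilon+2T^2e^{-L/2}.$$

*Proof.* Exactly $\nu_{t,k}$ of the $k$-subsets contain every index $j\ge\max(t_0,t-k)$. Each of their products is within a factor $e^{\epsilon}$ of $q_{t-k}\cdots q_{t-1}$.

Any other subset omits such a $j$ and contains some $i<j$. Exchanging $i$ for $j$ multiplies its product by at least $e^{L/2}$. Each subset results from at most $T^2$ exchanges. So the other subsets contribute at most $T^2e^{-L/2}S_{t,k}$. ∎

**Lemma 5.2.** *Consider at most $T$ vector-valued polynomials, each with degree at most $3^J$ and at most $J+1$ monomials. For every $s_0>0$, there is $s\in[s_0,(1+3^{-J})s_0]$ at which each polynomial has norm at least $e^{-O(\ell^3)}$ times that of its largest monomial.*

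*Proof.* Rescale so that $s_0=1$. Take the grid $1+i\Delta$ for $0\le i\le TJ$, where $\Delta:=3^{-J}/(TJ)=e^{-O(\ell)}$.

Fix a polynomial with exponents $m_0<\dots<m_r$, and take any $r+1$ grid points $x_i$. The matrix $(x_i^{m_j})$ has entries in $[1,3]$. Its determinant is the Vandermonde determinant times a Schur polynomial. The Schur polynomial is nonzero and has nonnegative integer coefficients, so its value is at least $1$. The determinant is therefore at least $\Delta^{J^2}$ in absolute value.

By Cramer's rule, the inverse matrix has entries at most $e^{O(\ell^3)}$ in absolute value. So the required bound holds at one of these $r+1$ points. Each polynomial thus excludes at most $J$ grid points, and one of the $TJ+1$ points remains. ∎

### 5.2 Main Result

**Theorem 5.3.** *In Definition 3.5, let $s_*>0$ satisfy $(s_*\|\xi_0\|^2)^k\|\xi_k\|\ge\|\xi_0\|$ for some $k\in[\ell]$. Let $p_1,\dots,p_T\in\mathbb R$ be not all zero. Then there are $s\in[s_*,e^{\ell^8}s_*]$ and $t_0\in[\ell]$ such that:*

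*(i) $\|u_t-u_0\|\le e^{-L/2}\|u_0\|$ for $t<t_0$, and $q_t\ge e^{L/2}\max_{j<t}q_j$ for $t_0\le t<T$;*

*(ii) $\big|\sum_kS_{T,k}p_k\big|\ge e^{-L/10}\sum_kS_{T,k}|p_k|$;*

*(iii) $\log S_{T,k}\ge H_{T,k}(\log s_*)+2^{T-2\ell}$ for all $k\in[T]$.*

The proof has two phases. In the first $J$ loops there are few terms, and we can make one of them dominate. Afterwards, most ratios between terms vary so fast with $s$ that a tiny adjustment separates them. The terms that remain comparable form a sparse polynomial.

*Proof.* Let $\sigma_*:=\log s_*$. A *tie at time $t$* is a value of $\sigma$ at which two terms in the maximum at time $t$ are equal. The difference of two terms is strictly monotone, so each pair has at most one tie.

**Step 1: an interval without early ties.** There are at most $J^3$ ties at times $t\le J$. So $(\sigma_*,\sigma_*+\ell^8)$ contains a closed interval $I^+$ of length $2L+1$ with no such tie. Let $I$ be its middle unit interval.

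On $I^+$ and for $t\le J$, the maximizer $k_t$ is unique and constant. The function $h_t$ is then affine, with integer slope
$$D_t=1+2\sum_{j=t-k_t}^{t-1}D_j\le3^t.\tag{9}$$
Let $t_0$ be the first time with $k_t\ge1$. The hypothesis gives $t_0\le\ell$, since $H_{k,k}\ge kh_0$. As $H_{t,k}$ is nondecreasing in $t$, we have $k_t\ge1$ for $t_0\le t\le J$.

For $t<t_0$ we have $h_t=h_0$. For $t_0\le t\le J$ we have $D_t\ge2D_{t-1}$, so $D_J\ge2^\ell$. For these $t$, the function $h_t-h_{t-1}$ is nonnegative on $I^+$ and has slope at least $1$. It is therefore at least $L$ on $I$.

**Step 2: the first $J$ loops.** We correct the max-plus recursion for multiplicities. On $I$ and for $t\le J$, let
$$g_t:=\sigma+2(G_{t,k_t}+\alpha_{k_t}+\log\nu_{t,k_t}),\qquad G_{t,k}:=\sum_{j=t-k}^{t-1}g_j .$$
By induction and (9), the offset $g_t-h_t$ is constant in $\sigma$ and lies in $[0,2\ell D_t]$. It is zero for $t<t_0$ and nondecreasing in $t$. Hence $g_t-g_{t-1}\ge L$ for $t_0\le t\le J$.

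For $k\ne k_t$, let $D(k)$ be the sum of $D_j$ over $t-\max(k,k_t)\le j<t-\min(k,k_t)$. The gap
$$(H_{t,k_t}+\alpha_{k_t})-(H_{t,k}+\alpha_k)$$
is positive on $I^+$ and has slope $\pm D(k)$. So it is at least $L\,D(k)$ on $I$. Replacing $H$ by $G$ changes it by at most $2\ell D(k)$, which leaves at least $L-2\ell$.

We claim that $\epsilon_t:=\sup_I|\log q_t-g_t|\le5^te^{-L/3}$ for $t\le J$. We have $\epsilon_0=0$. Assume the claim before time $t$. Lemma 5.1 gives
$$|\log S_{t,k}-\log\nu_{t,k}-G_{t,k}|\le2\sum_{j<t}\epsilon_j+2T^2e^{-L/2}.$$
So every other term of $u_t$ is at most $e^{-L+O(\ell)}$ times term $k_t$ in norm. It follows that $\epsilon_t\le4\sum_{j<t}\epsilon_j+e^{-L/3}$, which proves the claim. In particular,
$$\sum_{j\le J}\epsilon_j\le e^{-L/4}.\tag{10}$$
For $t<t_0$, the dominant term is $\xi_0=u_0$. Together with the gaps $g_t-g_{t-1}\ge L$, this proves (i) for $t\le J$ and every $\sigma\in I$.

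**Step 3: the choice of $s$.** Put $\xi_{t,k}:=\xi_k$ for $t<T$ and $\xi_{T,k}:=p_k$, with $p_0:=0$. Define $u_T:=\sum_kS_{T,k}p_k$ and $q_T:=su_T^2$. On $I$ and for $J<t\le T$, let
$$g_t:=\sigma+2\max_k\big(G_{t,k}+\log\|\xi_{t,k}\|\big).$$

For $t<T$, induction gives $g_t\ge h_t$. So the term $k=k_{t_0}$ exceeds the term $k=0$, and every maximizer is at least $1$. Using at time $t$ the index chosen at time $t-1$ gives, again by induction,
$$g_t-g_{t-1}\ge2(g_{t-1}-g_{t-2})-2\ell\ge L\qquad(J<t<T).$$

These new maxima have fewer than $T^3$ ties. Let $\mu:=T^{-3}/4$, and choose a closed subinterval of $I$ of length $3\mu$ without a tie. On it, the maximizers $k_t$ are constant and each $g_t$ is affine, with slope $D_t$ given by (9). Thus $D_t\ge2D_{t-1}$ for $t\ge t_0$, and $D_{T-1}\ge2^{T-\ell}$.

For $J<t\le T$, consider
$$f_t:=\sum_{k=t-J}^t\nu_{t,k}\exp\Big(\sum_{j=t-k}^{J-1}g_j\Big)\,\xi_{t,k}.$$
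This is a polynomial in $s=e^\sigma$. Its at most $J+1$ terms have distinct integer exponents $\sum_{j=t-k}^{J-1}D_j\le3^J$. Use Lemma 5.2 to choose $\sigma$ in the middle third of the subinterval, for all the $f_t$ at once. Then $[\sigma-\mu,\sigma+\mu]$ lies in $I$ and contains no tie.

**Step 4: the remaining loops.** Let
$$\gamma_t:=e^{-L/4}+2L\sum_{J<j\le t}1/D_j\le e^{-L/4}+2L2^{-\ell}\le\mu/6 .$$
We prove by induction on $t\ge J$ that
$$|\log q_j-g_j(\sigma)|\le\gamma_tD_j\qquad\text{for all }j\le t.\tag{11}$$
The case $t=J$ follows from (10). Let $t>J$, and assume (11) for $t-1$.

For $J<j<t$, we have $g_j\ge g_{j-1}$ at $\sigma-\mu$. Hence
$$\log\frac{q_j}{q_{j-1}}\ge\mu(D_j-D_{j-1})-\frac\mu6(D_j+D_{j-1})\ge\frac{\mu D_j}4\ge L.\tag{12}$$
Lemma 5.1 and (10) now give
$$S_{t,k}=\nu_{t,k}\,q_{t-k}\cdots q_{t-1}\,\big(1+O(e^{-L/4})\big).\tag{13}$$

Put $\tau_k:=S_{t,k}\|\xi_{t,k}\|$ and $\tau:=\max_k\tau_k$. Suppose that $k\ne k_t$ and $\min(k,k_t)<t-J$. Then $D(k)\ge D_J\ge2^\ell$. As in Step 2, the gap between the two max-plus terms at $\sigma$ is at least $\mu D(k)$. Replacing $g_j$ by $\log q_j$ changes it by at most $\mu D(k)/6$. By (13),
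$$\tau_k\le2^{\ell+1}\exp(-\mu2^{\ell-1})\,\tau_{k_t}\le e^{-L}\tau_{k_t}.\tag{14}$$

There are two cases.

- If $k_t<t-J$, then (14) applies to every $k\ne k_t$. So $\tau=\tau_{k_t}$ and $\|u_t\|\ge\tau/2$.
- If $k_t\ge t-J$, then (10), (13) and (14) give $\tau\le2^{\ell+1}\tau_{k_t}$ and
$$\|u_t-q_J\cdots q_{t-1}f_t(s)\|=O(Te^{-L/4})\,\tau .$$
The largest term of $q_J\cdots q_{t-1}f_t(s)$ has norm at least $\tau/2$. By the choice of $s$, we get $\|u_t\|\ge\big(e^{-O(\ell^3)}-O(Te^{-L/4})\big)\tau$.

Since $L=\ell^4$, in both cases
$$e^{-L/10}\sum_k\tau_k\le\|u_t\|\le(T+1)2^{\ell+1}\tau_{k_t}.\tag{15}$$
By (13) and (15), $\log\|u_t\|$ is within $L$ of $\log\|\xi_{t,k_t}\|+\sum_{j=t-k_t}^{t-1}\log q_j$. Using (9),
$$|\log q_t-g_t(\sigma)|\le\gamma_{t-1}D_t+2L=\gamma_tD_t .$$
This completes the induction.

Now (12) proves the rest of (i), and (15) at time $T$ is (ii). For $j<T$, (11) gives
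$$\log q_j\ge g_j(\sigma-\mu)+\mu D_j/2\ge h_j(\sigma_*)+\mu D_j/2 .$$
Since $S_{T,k}\ge q_{T-k}\cdots q_{T-1}$ and $\mu D_{T-1}/2\ge2^{T-2\ell}$, part (iii) follows. ∎

## 6 THE EXPONENTIAL DEPENDENCY

### 6.1 Constructions

In this subsection $T\ge1$ is arbitrary, and $C_0$ is a large absolute constant.

Take $Q=\mathrm{diag}(A,0)$ and $P=\mathrm{diag}(V,\eta)$, and let $\hat\Sigma:=X^\top X/n$. After $t$ loops, the features have been multiplied on the right by $U_t$, where
$$U_0=I,\qquad U_{t+1}=U_t-U_tAU_t^\top\hat\Sigma U_tV .$$
By induction, the context labels are $X\theta_t/\sqrt n$ and the query label is $x^\top(\theta_t-\theta)$, where
$$\theta_0=\theta,\qquad\theta_{t+1}=(I-\eta U_tAU_t^\top\hat\Sigma)\theta_t .$$
So $\theta-\hat\theta=\Phi\theta$, where $\Phi$ is the product of these $T$ factors.

**Lemma 6.1.** *Let $s\ge1$ and $\epsilon\in(0,1)$. Suppose that $\|\Phi\|\le(2+\|\hat\Sigma\|)^p$ always, and that $\|\Phi\|\le\phi$ when $\|\hat\Sigma/s-I\|\le\epsilon$. There is an absolute constant $C_1$ such that $n\ge C_1\epsilon^{-2}(d+T+p\log(2s))$ implies $\mathcal L_s\le d(\phi^2+6^{-T})$.*

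*Proof.* With probability at least $1-2e^{-z^2/2}$, the singular values of $X/\sqrt s$ lie within $\sqrt d+z$ of $\sqrt n$ [DS01]. So the bad event has probability $e^{-\Omega(\epsilon^2n)}$, and $\mathbb E\|\Phi\|^4\le(2s)^{O(p)}$. Use $\mathcal L_s\le d\,\mathbb E\|\Phi\|^2$ and apply Cauchy–Schwarz on the bad event. ∎

The same argument shows that the risk assumption in (2) is attainable for every $T$ once $n\ge C_0d$. Take $A=I$, $V=0$ and $\eta=1/T$. Then $\|\Phi\|\le e^{\|\hat\Sigma\|}$ always, and $\|\Phi\|\le e^{-0.9}$ when $\|\hat\Sigma-I\|\le0.1$. So for $C_0d\le n\le2^{T-T^{0.95}}$, Theorem 4.5 applies to every minimizer of $\mathcal L_1$ over $\mathcal W_R$.

**Lemma 6.2.** *(a) Let $\kappa\ge100T$ and $n\ge C_0\kappa(d+3^T\log\kappa)$. Some pair in $\mathcal W_1$ has $\mathcal L_s\le8d\kappa^26^{-T}$ for all $s\in\{1,2,\kappa\}$.*

*(b) Let $d\ge2$ and $n\ge C_0(d+2^T)$. Some pair in $\mathcal W_1$ has $\mathcal L_1=O(d6^{-T})$ and distance $\Omega(1/T)$ from all gradient descent weights.*

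*(c) Let $d=2$ and $n\ge C_0T^2$. Some pair with $\|P\|,\|Q\|\le3$, outside every $\mathcal W_R$, has the same two properties as in (b).*

Part (b) shows that the threshold $2^T$ in Theorem 4.5 is sharp up to $2^{o(T)}$. Part (c) shows that the theorem is false for unrestricted $Q$.

*Proof.* (a) We use GD++ weights [vONR+23], tuned so that the first loop brings the large scale down to $3/2$. Take
$$A=I,\qquad V=\gamma I,\qquad\eta=2/3,\qquad\gamma=\big(1-\sqrt{3/(2\kappa)}\big)/\kappa .$$
On an eigenvector of $\hat\Sigma$ with eigenvalue $\lambda_0$, the matrix $\Phi$ acts as
$$\prod_{t<T}(1-2\lambda_t/3),\qquad\text{where }\lambda_{t+1}=\lambda_t(1-\gamma\lambda_t)^2 .$$
Let $\epsilon=\kappa^{-1/2}/10$, and work on the good event of Lemma 6.1. At scales $1$ and $2$, we have $\lambda_0\in[0.99,2.02]$. At scale $\kappa$, we have $|\sqrt\kappa(1-\gamma\lambda_0)-\sqrt{3/2}|\le0.1$, so $\lambda_1\in[1.2,1.8]$.

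Each further loop multiplies $\lambda_t$ by a number in $[1-5/\kappa,1]$. So $\lambda_t$ stays in $[0.9,2.1]$, and $\|\Phi\|\le\kappa\,(0.4)^{T-1}$. The recursion for $U_t$ is cubic, so Lemma 6.1 applies with $p=O(3^T)$.

(b, c) Let $\epsilon$ be a small absolute constant. Take $\eta=1$ and $V=(\epsilon/T)e_1e_2^\top$, with
$$A=I\ \text{ in (b)},\qquad A=\begin{bmatrix}2&1\\-1&0\end{bmatrix}\ \text{ in (c)}.$$
In both cases $\|PQ\|=\epsilon/T$, while gradient descent weights have $P'Q'=0$. This gives the distance bound.

If $\|\hat\Sigma-I\|\le\epsilon$, then $\|U_t-I\|=O(\epsilon)$ for $t\le T$. Each factor of $\Phi$ is then within $O(\epsilon)$ of $I-A$. Since $(I-A)^2=0$, we get $\|\Phi\|=O(3^{-T})$.

Finally, $U_te_1=e_1$, so $U_tV=V$. The recursion is therefore quadratic, and $p=O(2^T)$. In (c), $A_{22}=0$ makes $U_tAU_t^\top$ affine in the second column of $U_t$. Then $\|U_t\|\le(2+\|\hat\Sigma\|)^{O(t)}$, and $p=O(T^2)$. Lemma 6.1 completes both cases. ∎

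### 6.2 Main Result

Draw the scale of each prompt uniformly from $\{1,2,\kappa\}$. The prediction risk is then $(\mathcal L_1+2\mathcal L_2+\kappa\mathcal L_\kappa)/3$. Here $\kappa$ is a ratio of scales: each individual prompt is isotropic.

**Theorem 6.3 (Formal version of Theorem 1.2).** *There is an absolute constant $C$ such that the following holds for $T\ge T_0$ and $(dRT)^C\le\kappa\le\Lambda$.*

*(a) If $n\le2^{T-T^{0.95}}$, then every pair in $\mathcal W_R$ has $\max\{\mathcal L_1,\mathcal L_2,\mathcal L_\kappa\}>10^{-5}d$.*

*(b) If $n\ge\kappa^23^T$, then some pair in $\mathcal W_1$ has prediction risk at most $5^{-T}$.*

*Proof.* Part (b) follows from Lemma 6.2(a).

For (a), suppose that all three risks are at most $10^{-5}d$. Then (2) holds, so take $a,c,A,\beta,\delta$ from Theorem 4.5. Let $N:=dRT$. The exponents in $N^{O(1)}$ below do not depend on $C$, and $\delta$ is smaller than any fixed power of $1/\kappa$.

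**A common prompt.** Draw $(X,\theta)$ at scale $1$. Let $\hat\theta_s$ be the estimate on the context $\sqrt s\,(X,X\theta)$. By Markov's inequality and the chi-square lower tail, with probability at least $1/2$,
$$\|\theta\|\ge0.1\sqrt d,\qquad\|\hat\theta_s-\theta\|\le0.01\sqrt d\quad\text{for }s\in\{1,2,\kappa\}.\tag{16}$$
Gaussian tail and small-ball bounds give the following, jointly with probability at least $0.9$:

- $\|\theta\|\le N^{O(1)}$ and $|1-c^\top\theta|\ge N^{-O(1)}$;
- $\|\tilde y\|/\sqrt n\ge N^{-O(1)}\|a\|$;
- the nonzero singular values of $X/\sqrt n$ lie in $[N^{-O(1)},N^{O(1)}]$.

For the last lower bound when $n\ge d$, note that the squared distance of each column from the span of the others is chi-square with $n-d+1\ge n/d$ degrees of freedom. The least singular value is at least the smallest such distance divided by $\sqrt d$. When $n<d$, use rows instead.

Fix an outcome in both events. Let $\tilde X,\tilde y,\tilde K$ denote the values at scale $1$. The rescaled prompts are moderate. We have $\tilde X=X(I-\theta c^\top)$, and $\|(I-\theta c^\top)^{-1}\|\le N^{O(1)}$ by the Sherman–Morrison formula. Since $A+A^\top\succeq I/R$, every $r$ in the column space of $X$ satisfies
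$$\|\tilde Kr\|\ge N^{-O(1)}\|r\|,\qquad\|n^{-1/2}A\tilde X^\top r\|\ge N^{-O(1)}\|r\|.\tag{17}$$

**Case 1: $|\beta|\le\kappa^{-1/2}$.** For $s\in\{1,2\}$, we have $\|\beta s\tilde K\|\le N^{O(1)}\kappa^{-1/2}\le1/T$. So (1) and (7) give
$$\Big\|\hat\theta_s-\frac{sT}nA\tilde X^\top\tilde y\Big\|\le N^{O(1)}\kappa^{-1/2}.$$
For large $C$, this implies $\|\hat\theta_2-2\hat\theta_1\|\le0.01$. But (16) gives $\|\hat\theta_2-2\hat\theta_1\|\ge0.07$.

**Case 2: $|\beta|>\kappa^{-1/2}$.** Work at scale $\kappa$. Since $\|a\|\ge N^{-O(1)}|\beta|$, we have $\|r_0\|\ge N^{-O(1)}$. Each loop multiplies the context on the right, so every $r_t$ lies in the column space of $X$. By (5), (17) and induction,
$$\|r_{t+1}\|\ge\big(\kappa^{1/2}N^{-O(1)}-1\big)\|r_t\|-\delta(1+\|r_t\|)\ge3\|r_t\| .$$
Hence $\|\sum_{t<T}r_t\|\ge\|r_{T-1}\|/2$. Now (6) and (17) give $\|\hat\theta_\kappa\|\ge3^TN^{-O(1)}$. This contradicts (16), since $\|\theta\|\le N^{O(1)}$ and $N\le\Lambda$. ∎

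Theorem 6.3 is consistent with the construction of [CLL+24], whose step size $1/\|X^\top X\|$ is supplied separately for each prompt. It shows what can happen when a model in $\mathcal W_R$ has to handle the scale using fixed weights.

**Corollary 6.4 (More loops can destroy learning).** *Fix $d$ and $R$, let $T$ be large, and put $\kappa:=\lceil(dRT)^C\rceil$ and $n:=\kappa^7$. With $O(\log T)$ loops, some pair in $\mathcal W_R$ has $\mathcal L_s\le\kappa^{-5}$ at all three scales. With $T$ loops, every pair in $\mathcal W_R$ has $\mathcal L_s>10^{-5}d$ at one of them.*

*Proof.* Apply Lemma 6.2(a) with $\lfloor5\log_3\kappa\rfloor$ loops, and Theorem 6.3(a) with $T$ loops. ∎

## 7 CONCLUSION

With at most $2^{T-o(T)}$ examples, nontrivial population risk forces an admissible looped Transformer to run gradient descent. On a task whose scales rule out a fixed step size, exponentially many examples are therefore necessary, and they suffice.

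The results have three limitations:

- They concern one head of width $d+1$ with weights in $\mathcal W_R$.
- They are asymptotic in $T$, and our constant $T_0$ is very large.
- The obstruction comes from rare prompts. It applies to the population squared loss used in this literature, and we make no claim about clipped or empirical losses.

Two questions remain open: the exact base between $2$ and $3$ in Theorem 6.3, and the classification of low-risk models with indefinite $Q$.
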